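# A Sharp Threshold for the Reversibility of Belief Change

Claude

*Autonomous unpublished manuscript*

## Abstract

Hunter showed that rankings of worlds, revised according to two axioms of iterated change, do not always allow an input to be undone by a further input about the same proposition. We drop both the axioms and the restriction to rankings. Suppose that there are $n\ge3$ worlds and $k$ strengths of belief, that every input is successful, and that suspending judgment obeys the AGM postulates of inclusion and recovery. Then a reversible system with finitely many states exists if and only if $k>\theta_n=1/(2^{1/(n-1)}-1)$. Below this threshold, the least possible number of states reachable in $t$ steps has exact order $(\theta_n/k)^t$. Both bounds are attained by systems that satisfy Hunter's axioms. If those axioms are kept and the states are the rankings themselves, exactly $2n-3$ strengths are needed.

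## 1 INTRODUCTION

Spohn (1988) argued that a ranking of worlds carries too little information to support iterated belief change. Hunter (1991) turned this objection into a theorem. Take the belief states to be the ranked preferential models (RPMs) on at least four worlds, and let an input tell the agent to believe, disbelieve or suspend judgment on a proposition. Then no rule satisfying his iteration axioms (B9) and (B10) is *reversible*: some input cannot be undone by a second input about the same proposition. He also showed that strengths of belief read off from the ranks do not help.

Later work gives other reasons for using states richer than rankings (Booth and Chandler, 2017; Aravanis, Peppas, and Williams, 2019; Schwind, Konieczny, and Pino Pérez, 2022). Sauerwald and Thimm (2024) determine which abstract state spaces admit AGM revision or contraction, and Liberatore (2025) studies which rankings particular operators can reach. On reversibility itself, Benferhat, Dubois, Lagrue, and Papini (2002) make lexicographic revision reversible by means of polynomials that record the sequence of observations, and van Ditmarsch (2013) examines revocable revision in a multi-agent modal setting. Thus reversibility can be had with infinitely many strengths, as in Spohn's theory, or with an ever longer record of the past. To our knowledge, how much of either resource is necessary has not been determined.

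This paper determines it. For $n\ge 3$ put

$$\theta_n=\frac{1}{2^{1/(n-1)}-1}=\frac{n-1}{\ln 2}-\frac12+O(1/n).$$

Allow belief states of any kind, and assume only that inputs succeed and that suspension obeys inclusion and recovery. We show that a reversible agent with $n$ worlds and $k<\theta_n$ strengths must, in the worst case, accumulate $\log_2(\theta_n/k)$ bits of memory per input. This rate is attainable, and finitely many states suffice when $k>\theta_n$. Hunter's two cases are $k=1$ and $k=n-1$. Both lie below the threshold, so his impossibility results hold for every finite state space, from three worlds on, without (B9) or (B10).

Sections 2 and 3 set out the conditions on belief change. Section 4 proves the lower bound, settles the case of RPMs, constructs the optimal systems, and considers some ways of evading the bound.

## 2 BELIEF STATES AND EPISTEMIC INPUTS

Let $W$ be a set of worlds. A proposition is a subset $A$ of $W$, and $\neg A$ is its complement. Inputs will concern *contingent* propositions, those other than $\emptyset$ and $W$, since only these admit all three attitudes.

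Let $k$ be a positive integer. A *system with $k$ strengths* consists of a non-empty set of states, a non-empty *content* $[S]\subseteq W$ for each state $S$, and a rule $f$. The rule gives a new state $f(S,A,j)$ for each contingent $A$ and each integer $j$ with $-k\le j\le k$, subject to $f(S,A,-j)=f(S,\neg A,j)$. A state $S$ *believes* $A$ if $[S]\subseteq A$, *disbelieves* $A$ if $[S]\subseteq\neg A$, and *suspends on* $A$ otherwise. It is part of the definition of a system that inputs succeed:

(A1) $f(S,A,j)$ believes $A$ if $j>0$, suspends on $A$ if $j=0$, and disbelieves $A$ if $j<0$.

Hunter's three attitudes are the case $k=1$. Our lower bound needs one more condition on single changes:

(A2) If $S$ disbelieves $A$, then $[f(S,A,0)]\cap\neg A=[S]$.

For such an $S$, suspending on $A$ is contracting by $\neg A$, and (A2) is the conjunction of the inclusion and recovery postulates of Alchourrón, Gärdenfors, and Makinson (1985). A system is *reversible* if it satisfies Hunter's condition:

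(R) For all $S$, $A$ and $i$ there is a $j$ such that $f(f(S,A,i),A,j)=S$.

## 3 RANKED SEMANTICS

The systems we construct will satisfy much more than (A1) and (A2). A *ranking*, or RPM, is a well-ordered partition of $W$ into non-empty *levels*, the most plausible first. In a *ranked system* each state $S$ carries a ranking whose first level is $[S]$. Different states may carry the same ranking. Writing $\min_S A$ for the set of earliest $A$-worlds in the ranking of $S$, we require:

(A3) $[f(S,A,j)]=\min_S A$ for $j>0$, and $[f(S,A,0)]=\min_S A\cup\min_S\neg A$.

This is the usual semantics for AGM revision, together with Hunter's definition of suspension. It implies (A2). We also say that a ranking believes or suspends on $A$, according to its first level.

In semantic form, Hunter's iteration axioms are:

(B9) For $j>0$, the rankings of $S$ and $f(S,A,j)$ agree on $A$.

(B10) For $j>0$, the rankings of $S$ and $f(S,A,j)$ agree on $\neg A$.

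They are also the first two postulates of Darwiche and Pearl (1997).

Say that $x$ *loses ground* against $y$ in passing from one ranking to another if $x$ was strictly before $y$ and no longer is, or was tied with $y$ and is now after it. A ranked system is *regular* if every ranking is carried by some state and the following hold for all $S$ and $A$:

(A4) For every $j$, the rankings of $S$ and $f(S,A,j)$ agree on $A$ and agree on $\neg A$.

(A5) If $i\le j$, no $A$-world loses ground against a $\neg A$-world in passing from $f(S,A,i)$ to $f(S,A,j)$.

(A6) $f(f(S,A,i),A,j)=f(S,A,j)$ for all $i,j$, and $S=f(S,A,j)$ for some $j$.

These are properties of Spohn's conditionalization, in which the strengths are unbounded. Condition (A4) implies (B9) and (B10), and (A6) implies (R). By (A1), (A5) and (A6), an input $(A,j)$ with $j>0$ makes no $A$-world lose ground against a $\neg A$-world, provided $j=k$ or $A$ was not already believed. Such inputs therefore satisfy the other two Darwiche–Pearl postulates as well. As in Spohn's theory, a weak input may weaken a belief already held.

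## 4 THE COST OF REVERSIBILITY

Hunter's proof exhibits two states that one input sends to the same place. We shall count such collisions.

**Lemma 1.** *In a reversible system with $k$ strengths, each map $S\mapsto f(S,A,i)$ is at most $k$-to-one on the states that disbelieve $A$.*

*Proof.* If $S$ disbelieves $A$ and is sent to $T$, then $S=f(T,A,j)$ for some $j$, by (R). By (A1), $j$ is one of the $k$ negative values. ∎

As a first example, take a finite reversible system on $n\ge3$ worlds. Let $y$ be the number of states whose content is a single world, so that $y>0$ by (A1). There are $(n-1)y$ pairs consisting of such a state $S$ and a world $w\notin[S]$. The state $f(S,\{w\},1)$ has content $\{w\}$, and so determines $w$. Lemma 1 gives $(n-1)y\le ky$, that is, $k\ge n-1$. Success alone therefore rules out a finite reversible system with three attitudes.

Success alone gives no more than this. Take $k=n-1$ and $n+1$ states, whose contents are $W$ and the singletons. Let suspension always lead to $W$, and for $j>0$ let $(A,j)$ lead to the $\min(j,|A|)$-th world of $A$ in some fixed order. Every state can then be reached from every state by one input about any given $A$, so (R) holds. But this agent forgets everything whenever she suspends judgment, which (A2) forbids.

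To take (A2) into account, we count states with contents of every size. The number $\theta_n$ enters through the equation

$$(1+1/\theta_n)^{n-1}=2. \tag{1}$$

For $n\ge3$ it is irrational, so it never equals $k$. It exceeds $n-1$, because $(1+1/(n-1))^{n-1}>2$.

**Theorem 1.** *Let $W$, finite or infinite, be partitioned into $n\ge3$ non-empty cells. Consider a reversible system with $k<\theta_n$ strengths that satisfies (A2). From any state and for any $t\ge1$, at least*

$$(\theta_n/k)^{\,t-n+1}$$

*states are reachable by at most $t$ inputs about cells. In particular, the system has infinitely many states.*

*Proof.* Fix the initial state, and let $X_t$ be the finite set of states reachable from it by at most $t$ inputs about cells. Let $C(S)$ be the set of cells that meet $[S]$, and let $y_i(t)$ be the number of $S\in X_t$ with $|C(S)|=i$.

If $E$ is a cell outside $C(S)$, then $S$ disbelieves $E$, and (A1) and (A2) give

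$$C(f(S,E,0))=C(S)\cup\{E\},\qquad C(f(S,E,1))=\{E\}.$$

For $1\le i\le n-1$ there are $(n-i)y_i(t)$ pairs $(S,E)$ with $S\in X_t$, $|C(S)|=i$ and $E\notin C(S)$. Send each to $(f(S,E,0),E)$. The image is a pair $(T,E)$ with $T\in X_{t+1}$, $|C(T)|=i+1$ and $E\in C(T)$. By Lemma 1,

$$(n-i)\,y_i(t)\le k\,(i+1)\,y_{i+1}(t+1).$$

Now take the pairs for all $i$ together, and send $(S,E)$ to $f(S,E,1)$. This state determines $E$, so Lemma 1 gives

$$\sum_{i=1}^{n-1}(n-i)\,y_i(t)\le k\,y_1(t+1).$$

Put $z_i(t)=y_i(t)/\binom ni$. Since $(n-i)\binom ni=(i+1)\binom n{i+1}=n\binom{n-1}i$, the two inequalities become

$$z_i(t)\le k\,z_{i+1}(t+1),\qquad \sum_{i=1}^{n-1}\binom{n-1}{i}z_i(t)\le k\,z_1(t+1).$$

Iterating the first gives $z_i(t-1)\ge k^{1-i}z_1(t-i)$ for $t\ge i$. Substitute this into the second, taken at time $t-1$, and multiply by $n/k$. For $t\ge n$ we obtain

$$y_1(t)\ge\sum_{i=1}^{n-1}\binom{n-1}{i}k^{-i}\,y_1(t-i). \tag{2}$$

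Let $\lambda=\theta_n/k>1$. We show by induction that $y_1(t)\ge\lambda^{t-n+1}$ for $t\ge1$. For $1\le t\le n-1$ this holds because $y_1(t)\ge1$, by (A1). For $t\ge n$, (2) and (1) give

$$y_1(t)\ge\lambda^{t-n+1}\sum_{i=1}^{n-1}\binom{n-1}{i}\theta_n^{-i}
=\lambda^{t-n+1}\big((1+1/\theta_n)^{n-1}-1\big)=\lambda^{t-n+1}.\qquad∎$$

Enlarging a content one world at a time by contraction is a device also used by Sauerwald and Thimm (2024), to show that certain states must exist. Here reversibility tells us how many of them there must be.

### 4.1 RANKINGS AS BELIEF STATES

We now describe a way of building regular systems on a finite $W$ with $n$ worlds.

Let $\tau=(L_1,\dots,L_m)$ be a ranking that suspends on $A$. Then $P=L_1\cap A$ and $Q=L_1\cap\neg A$ are non-empty. Let $s$ be the largest integer with $1\le s\le m$ such that $L_2,\dots,L_s\subseteq A$, this condition being vacuous for $s=1$. Remove $Q$ from the first level and reinsert it in one of the following places:

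- as a new level directly after the $i$-th, giving a ranking $\tau_{2i-1}$, for $1\le i\le s$;
- as part of the $i$-th level, giving a ranking $\tau_{2i-2}$, for $2\le i\le s$.

The rankings $\tau_1,\dots,\tau_{2s-1}$ are distinct and all believe $A$. We call them the *$A$-fan* of $\tau$. For example, if $A=\{u,v\}$ and $\tau=(\{u,w\},\{v\})$, the fan is

$$(\{u\},\{w\},\{v\}),\qquad(\{u\},\{v,w\}),\qquad(\{u\},\{v\},\{w\}).$$

**Lemma 2.** *Every member of the $A$-fan of $\tau$ agrees with $\tau$ on $A$ and on $\neg A$. Along the sequence $\tau,\tau_1,\dots,\tau_{2s-1}$, no $A$-world loses ground against a $\neg A$-world. Every ranking that believes $A$ lies in exactly one $A$-fan.*

*Proof.* Along the sequence only $Q$ moves, and it moves steadily later. It stays strictly before all other $\neg A$-worlds, since these lie in $L_{s+1},\dots,L_m$. This proves the first two claims. It also shows that $\tau$ is recovered from any member of its fan by moving the earliest $\neg A$-worlds into the first level. So distinct fans are disjoint.

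Finally, let $\sigma$ believe $A$, and let $Q$ be its set of earliest $\neg A$-worlds. Form $\tau$ by moving $Q$ into the first level and deleting the vacated level if it is empty. Every world outside $Q$ that precedes or is tied with $Q$ in $\sigma$ belongs to $A$. Hence the place of $Q$ in $\sigma$ is one of those listed above, and $\sigma$ is in the fan of $\tau$. ∎

The passage from $\sigma$ to $\tau$ is the known operation of conservative, or natural, contraction (see Rott, 2009). A fan is the set of rankings believing $A$ that this operation sends to a given result.

**Lemma 3.** *Let a set of states be given, each carrying a ranking, with every ranking carried by some state. Suppose that for each contingent $A$ there is a map $p_A$, from the states believing $A$ to the states suspending on $A$, such that*

*(i) the ranking of $S$ is in the $A$-fan of the ranking of $p_A(S)$;*

*(ii) each state suspending on $A$ has at least one and at most $k$ preimages.*

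*Call $\{T\}\cup p_A^{-1}(T)\cup p_{\neg A}^{-1}(T)$ an $A$-block, where $T$ suspends on $A$. Then there is a regular system with $k$ strengths on these states, in which $S$ and $f(S,A,j)$ always lie in the same $A$-block.*

*Proof.* The $A$-blocks partition the states, and they coincide with the $\neg A$-blocks. List $p_A^{-1}(T)$ as $T_1,\dots,T_b$ in the order of their rankings in the fan, breaking ties arbitrarily. For every $S$ in the block of $T$, put

$$f(S,A,0)=T,\qquad f(S,A,j)=T_{\min(j,b)}\quad(1\le j\le k).$$

Define $f(S,A,-j)$ to be $f(S,\neg A,j)$.

The value $f(S,A,j)$ depends on $S$ only through its block, and by (ii) every member of the block is such a value. This gives (A6).

By Lemma 2 all rankings in a block agree on $A$ and on $\neg A$, which gives (A4). In particular they have the same sets $P$ and $Q$ of earliest $A$-worlds and earliest $\neg A$-worlds. The content of $f(S,A,j)$ is $P$, $P\cup Q$ or $Q$ according as $j$ is positive, zero or negative. This gives (A1) and (A3).

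For $0\le i\le j$, (A5) follows from Lemma 2. For $i\le j\le0$ it follows from Lemma 2 for $\neg A$, reading the sequence backwards. The remaining case follows by passing through $0$. ∎

This already yields the sharp form of Hunter's theorem in its original setting.

**Theorem 2.** *Consider ranked systems whose states are exactly the rankings of $W$. If $|W|=n\ge3$, such a system with $k$ strengths satisfying (B10) and (R) exists if and only if $k\ge2n-3$, and it can then be chosen regular. If $W$ is infinite, there is none for any finite $k$.*

*Proof.* Fix a world $w$ and a ranking of the other worlds with a finite number $\ell$ of levels. Insert $w$ directly after one of these $\ell$ levels, or into one of the last $\ell-1$. This gives $2\ell-1$ rankings that disbelieve $\{w\}$. By (A1) and (B10), the input $(\{w\},1)$ sends all of them to the same ranking, namely $\{w\}$ followed by the given levels. So $k\ge2\ell-1$, by Lemma 1. We may take $\ell=n-1$ if $|W|=n$, and $\ell$ arbitrarily large if $W$ is infinite.

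Conversely, let $|W|=n$ and $k\ge2n-3$. In the definition of a fan, $P,L_2,\dots,L_s$ are disjoint non-empty subsets of $A$, so $s\le n-1$. Every fan thus has between $1$ and $2n-3$ members. Apply Lemma 3, with $p_A$ sending each member of the $A$-fan of $\tau$ to $\tau$. ∎

### 4.2 RANKINGS WITH EXTRA MEMORY

To get from $2n-3$ down to $\theta_n$, we give some rankings more states than others. Write $\theta=\theta_n$, and put

$$g(r)=\frac1{2^{r/(n-1)}-1}\qquad(1\le r\le n-1).$$

This function decreases from $g(1)=\theta$ to $g(n-1)=1$. For a ranking $\tau=(L_1,\dots,L_m)$, let $r_i=|L_i\cup\dots\cup L_m|$ and $r_{m+1}=0$. The *weight* of $\tau$ is

$$\mu(\tau)=\prod_{i=2}^m g(r_i)\ \ge 1.$$

The idea behind this choice is to give the worlds independent, geometrically distributed degrees of disbelief with ratio $2^{-1/(n-1)}$, and to weight each ranking in proportion to its probability. The proofs use only the formula.

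**Lemma 4.** *If $\tau_1,\dots,\tau_{2s-1}$ is the $A$-fan of $\tau$, then*

$$\mu(\tau_1)\ge\mu(\tau)\qquad\text{and}\qquad\sum_j\mu(\tau_j)\le\theta\,\mu(\tau).$$

*Proof.* Keep the notation of Section 4.1, and let $c=|Q|$. For $i\ge2$ we have $r_i+c\le n-|P|\le n-1$. Put

$$\pi_i=\prod_{l=2}^{i}\frac{g(r_l+c)}{g(r_l)}\qquad(1\le i\le s),$$

so that $\pi_1=1$. Moving $Q$ into, or directly after, the $i$-th level adds $c$ to $r_2,\dots,r_i$ and leaves the counts for $L_{i+1},\dots,L_m$ unchanged. When $Q$ forms a new level, that level has count $r_{i+1}+c$. Hence

$$\mu(\tau_{2i-1})=\pi_i\,g(r_{i+1}+c)\,\mu(\tau),\qquad\mu(\tau_{2i-2})=\pi_i\,\mu(\tau).$$

The first claim follows, since $g(r_2+c)\ge1$.

For the second we use the identity

$$g(c)=g(r+c)+\frac{g(r+c)}{g(r)}\,\big(1+g(c)\big).$$

To check it, put $x=2^{r/(n-1)}$ and $y=2^{c/(n-1)}$. The right side is

$$\frac1{xy-1}\Big(1+\frac{(x-1)y}{y-1}\Big)=\frac1{y-1}.$$

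Taking $r=r_{i+1}$ and multiplying by $\pi_i$, we get for $1\le i<s$

$$(\pi_i-\pi_{i+1})\,g(c)=\pi_i\,g(r_{i+1}+c)+\pi_{i+1}=\frac{\mu(\tau_{2i-1})+\mu(\tau_{2i})}{\mu(\tau)}.$$

The last member of the fan satisfies $\mu(\tau_{2s-1})/\mu(\tau)=\pi_s\,g(r_{s+1}+c)\le\pi_s\,g(c)$. Adding these relations, the sum telescopes:

$$\frac{\sum_j\mu(\tau_j)}{\mu(\tau)}\le\pi_1\,g(c)\le\theta.\qquad∎$$

**Theorem 3.** *Let $|W|=n\ge3$.*

*(a) If $k>\theta_n$, there is a regular system with $k$ strengths and finitely many states.*

*(b) If $k<\theta_n$, there is a regular system with $k$ strengths in which, from any state, $O((\theta_n/k)^t)$ states are reachable by at most $t$ inputs about arbitrary contingent propositions. The implied constant depends only on $n$, $k$ and the initial state.*

*Proof.* Put $\lambda=\theta/k$. We first round the weights to integers. Let $a\ge1$ be real and let $a'=\lambda a+1$. For every fan,

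$$\lfloor a\mu(\tau)\rfloor\ \le\ \sum_j\lfloor a\mu(\tau_j)\rfloor\ \le\ k\,\lfloor a'\mu(\tau)\rfloor. \tag{3}$$

The left inequality holds because $\mu(\tau_1)\ge\mu(\tau)$. For the right one, Lemma 4 and $\mu(\tau)\ge1$ bound the sum by

$$\theta a\mu(\tau)=k(a'-1)\mu(\tau)\le k\,(a'\mu(\tau)-1)\le k\lfloor a'\mu(\tau)\rfloor.$$

(a) Take $a=k/(k-\theta)$, so that $a'=a$. Create $\lfloor a\mu(\sigma)\rfloor\ge1$ states carrying each ranking $\sigma$. By (3), the states with rankings in the $A$-fan of $\tau$ can be mapped onto the states with ranking $\tau$, at most $k$ to one. By Lemma 2 these maps combine into a map $p_A$, and Lemma 3 applies.

(b) Let $a_1=1$ and $a_{h+1}=\lambda a_h+1$, so that $a_h=(\lambda^h-1)/(\lambda-1)$. For each $h\ge1$ and each ranking $\sigma$, create $\lfloor a_h\mu(\sigma)\rfloor$ states carrying $\sigma$, said to have *height* $h$.

Fix $A$ and a ranking $\tau$ that suspends on $A$. Let $c_h$ be the number of states of height $h$ with ranking $\tau$. Let $b_h$ be the number of *fan states* of height $h$, meaning those whose ranking is in the $A$-fan of $\tau$. By (3),

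$$c_h\le b_h\le k\,c_{h+1}.$$

We define $p_A$ on the fan states in stages $h=1,2,\dots$. At the start of stage $h$, some number $d$ of fan states of height $h-1$ are still unassigned. Here $d=0$ if $h=1$, and $d\le b_{h-1}\le kc_h$ otherwise. Add to them $\max(0,c_h-d)$ fan states of height $h$, which is possible since $c_h\le b_h$. The resulting set has $\max(d,c_h)$ members, a number between $c_h$ and $kc_h$. Map it onto the $c_h$ states of height $h$ with ranking $\tau$, at most $k$ to one. Leave the other fan states of height $h$ for the next stage.

Doing this for all $A$ and $\tau$ gives maps as in Lemma 3, and hence a regular system. Each $p_A$ preserves height or raises it by one. So a block whose suspending state has height $h$ contains only states of heights $h-1$ and $h$, and no input raises the height by more than one. From a state of height $h_0$, the number of states reachable by at most $t$ inputs is therefore at most

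$$\Big(\sum_\sigma\mu(\sigma)\Big)\sum_{h\le h_0+t}a_h=O(\lambda^t).\qquad∎$$

Regular systems satisfy (A2) and (R). So Theorem 3 shows that, when the cells are single worlds, both the threshold and the growth rate in Theorem 1 are exact.

The finite system needs little memory. Let $k=\lceil\theta\rceil$ and $a=k/(k-\theta)$. The integer $2k^{n-1}-(k+1)^{n-1}$ is positive, so (1) and the mean value theorem give

$$k^{1-n}\le2-(1+1/k)^{n-1}\le2(n-1)\Big(\frac1\theta-\frac1k\Big)\le\frac2a .$$

Thus $a\le2k^{n-1}$. There are at most $n^n$ rankings, each of weight at most $\theta^{n-1}$. A state can therefore be stored in $O(n\log n)$ bits, the same order as a bare ranking.

### 4.3 ATTEMPTED REMEDIES

Theorem 1 also limits several other ways of recovering reversibility. Throughout this subsection $|W|=n\ge3$ and (A2) is assumed.

*Strengths derived from ranks.* Hunter considered taking the possible ranks $1,\dots,n-1$ as the strengths. Since $n-1<\theta_n$, these are too few for any finite state space, however they are interpreted.

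*Numbers inside the states.* Suppose that states are functions from $W$ to the natural numbers, and that an input raises the largest value by at most a constant. Then only $O(t^n)$ states are reachable in $t$ steps. Such a system cannot be reversible with $k<\theta_n$ strengths.

*Returning to an equivalent state.* Call two states equivalent if they have the same content after every sequence of inputs, including the empty one. Suppose we ask only that undoing lead to a state equivalent to the original. The equivalence classes then form a system satisfying (A2) and (R). So the bound of Theorem 1 still holds, and it counts inequivalent states.

*Undoing in several steps.* Suppose an input about $A$ may be undone by a sequence of at most $L$ inputs about $A$. A state that disbelieves $A$ can be restored, after the input $(A,0)$ or $(A,1)$, only by a non-empty sequence ending in a negative value. The number of such sequences is

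$$K=k\sum_{i=0}^{L-1}(2k+1)^i=\frac{(2k+1)^L-1}{2}.$$

So Lemma 1 holds for these two inputs with $K$ in place of $k$. This is the only use of reversibility in the proof of Theorem 1. A finite system must therefore have $(2k+1)^L>2\theta_n+1$. With Hunter's three attitudes, some changes take more than $\log_3(2\theta_n+1)$ inputs to undo. We do not claim that this last bound is sharp.

## 5 DISCUSSION

The table gives the least number of strengths with which belief change on $n\ge3$ worlds can be reversible.

| States | Conditions besides success | Strengths | $n=3$ | $4$ | $8$ | $16$ |
|---|---|---|---|---|---|---|
| Any finite set | None | $n-1$ | 2 | 3 | 7 | 15 |
| Any finite set | (A2), or regularity | $\lceil\theta_n\rceil$ | 3 | 4 | 10 | 22 |
| The rankings | (A3) and (B10), or regularity | $2n-3$ | 3 | 5 | 13 | 29 |

In Hunter's four-world example, RPMs need five strengths and richer finite states need four. An agent confined to belief, disbelief and suspension, and obeying (A2), needs $\log_2\theta_4\approx1.94$ further bits per input in the worst case.

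Once states may be richer than rankings, the whole cost comes from the postulates for a single change. Adding the iteration conditions (A4)–(A6) alters neither the threshold nor the growth rate. That a many-to-one operation can be made reversible by keeping records is familiar from the theory of computation (Landauer, 1961; Bennett, 1973). For belief change, $\theta_n$ marks the point at which the undoing input can carry enough information for those records to stay bounded.

These results support Hunter's view that reversibility calls for degrees of belief, provided memory is bounded. On a finite set of worlds, however, a finite ordered scale of strengths is enough, and Spohn's unbounded scale is not forced. A representation theorem for Spohn's system, which Hunter posed as a separate problem and which we have not attempted, must therefore rest on more than (A3)–(A6). Hild and Spohn (2008) obtain such a theorem for iterated contraction.
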